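\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\sT}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\spr}{spr}

\title[A sharp transfer principle for domain decomposition]{A sharp transfer principle for a class of domain decomposition methods for unconstrained optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

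\begin{document}
\maketitle

\noindent{\bf Abstract:} We study domain decomposition methods applied directly to the optimality system of an unconstrained distributed control problem with a self-adjoint elliptic operator $\cL$. The methods combine one additive correction with one exact subspace correction. They include the two-subdomain alternating method, additive and hybrid Schwarz methods, and BDDC. Suppose that the error operator of such a method, applied to the scalar operator $\cL+s$, has its spectrum in $[0,\rho_e]$ for all $s>0$, where $\rho_e<1$. We prove that the squared error for the control problem then decays at an asymptotic rate of at most $\rho_e$, for every regularization parameter $\alpha$. The same holds for parabolic control with time-independent coefficients and discontinuous Galerkin time stepping of any order. In the underlying Hilbert space framework the bound cannot be improved, even by polynomial acceleration. For elliptic problems a second bound, by a geometric mean of the scalar rates, describes the speed-up as $\alpha\to0$. For linear elements on quasi-uniform meshes and suitable damping, we obtain the rates $1-c(1+H/\delta)^{-1}$ for two-level Schwarz methods and $1-c(1+\log(H/h))^{-2}$ for BDDC on uniformly refined triangular subdomains. The coarse mesh need not be fine.

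\smallskip
\noindent{\bf Keywords:} Optimal control, Schwarz methods, BDDC, waveform relaxation, harmonic measure, convergence rate.

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. We consider the problem
\begin{equation}\label{ocp}
\min_{u\in L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2
\end{equation}
subject to
\begin{equation}\label{state}
\cL y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\cL y=-\operatorname{div}(\mathsf a\nabla y)+c_0y$, the coefficients are bounded and measurable, $\mathsf a$ is symmetric and uniformly positive definite, and $c_0\ge0$. Let $a(\cdot,\cdot)$ be the bilinear form of $\cL$ and $(\cdot,\cdot)$ the inner product of $L^2(\Omega)$. To treat the continuous and discrete cases together, we pose \eqref{state} weakly in a closed subspace $V\subset H^1_0(\Omega)$. The optimal control is $u=-\alpha^{-1}p$, where $y,p\in V$ solve
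\begin{equation}\label{kkt}
a(y,v)+\alpha^{-1}(p,v)=(f,v),\qquad a(p,v)-(y,v)=-(y_d,v)\qquad\forall v\in V .
\end{equation}

Block preconditioners for \eqref{kkt} that are robust in $\alpha$ are well known \cite{PW,SZ}. They solve scalar equations. An optimization-level domain decomposition method solves a small control problem on each subdomain instead. Neumann--Neumann methods of this kind were introduced in \cite{HN}, and overlapping methods were studied in \cite{TGY}. Their analysis is harder, because the subdomain corrections are not orthogonal projections. The classical remedy \cite{CW} treats the coupling as a perturbation and requires a sufficiently fine coarse mesh. Similarly, the polylogarithmic bound of Liu and Zhang \cite{LZ} for BDDC, which also allows advection, is proved for sufficiently small subdomains. BDDC for constrained problems is formulated in \cite{AKR}, where its convergence theory is left open.

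Gong, Kwok and Tan \cite{GKT} found a different route for the Schwarz alternating method. They showed that the merit function $e_y^2+\alpha^{-1}e_p^2$ of the errors is a subsolution for $\cL$. By the maximum principle it contracts at least as fast as the error of the same method for the state equation. With $\rho_c$ and $\rho_e$ denoting the two rates,
\begin{equation}\label{principle}
\rho_c\le\rho_e\qquad\text{for every }\alpha>0 .
\end{equation}
They also observed that for small $\alpha$ the rate $\rho_c$ is close to the rate for the operator $\cL+2\alpha^{-1/2}$. They asked for an estimate reflecting this, and for a theory of finite element, two-level and non-overlapping methods. The pointwise argument does not reach these, since general finite elements, coarse corrections and Neumann corrections obey no maximum principle.

We show that \eqref{principle} is nevertheless a general law. It holds for every method built from one additive correction and one exact subspace correction (Algorithm \ref{alg}). Here $\rho_e$ is the supremum of the energy norm rates $\rho(s)$ of the same method for $\cL+s$, $s>0$. We assume that $\rho_e<1$ and that the method is damped so that its error operators for these scalar problems are nonnegative. The rate $\rho_c$ is the asymptotic rate of the squared error. Under these assumptions we prove the following.
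\begin{enumerate}
\item Inequality \eqref{principle} holds, together with a norm estimate whose constant is absolute (Theorem \ref{main}). It also holds for parabolic control with time-independent coefficients and dissipative time discretizations (Theorem \ref{parabolic}).
\item Inequality \eqref{principle} is sharp for every value of $\rho_e$, and polynomial acceleration cannot improve it (Theorem \ref{sharp}). The examples are pairs of positive definite matrices. We do not claim that they arise from a differential operator.
\item For elliptic control,
\[
\rho_c\le34\exp\Big(\frac2\pi\int_0^\infty\frac{\log\rho(\alpha^{-1/2}t)}{1+t^2}\,dt\Big).
\]
When $\rho(s)$ decays exponentially in $\sqrt s$, this produces exactly the shift $2\alpha^{-1/2}$ seen in \cite{GKT} (Corollary \ref{shift}).
\end{enumerate}
Scalar estimates therefore transfer to control problems without a new analysis. Section \ref{applications} carries this out for two-level Schwarz methods and for planar BDDC.

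Several ingredients are classical. The reduction of \eqref{kkt} to complex shifts is standard; see for example \cite{CFMS}. Waveform relaxation has long been analyzed through complex shifts \cite{LO,MN}, and Kirby \cite{Kirby} reduces monolithic multigrid for Runge--Kutta systems to scalar problems with a complex time step. Locating a spectrum by a quotient of quadratic forms is also an old idea \cite{Williams}. The step that we have not found in the literature is a sharp passage from real shifts to complex ones. It rests on a maximum principle in the plane of the shift rather than in $\Omega$. We use the following form of the two-constants theorem.

\begin{Theorem}[{\cite[Sections 3.6 and 4.3]{Ransford}}]\label{maxprinciple}
Let $\psi\le1$ be subharmonic in the half-plane $\im z>0$, with $\limsup_{z\to s}\psi(z)\le0$ for every $s>0$. Then $\psi(z)\le\pi^{-1}\arg z$.
\end{Theorem}

Section \ref{methods} describes the methods and Section \ref{analysis} proves the elliptic estimates. Section \ref{time} extends them to parabolic problems, and Section \ref{applications} contains the applications. The extremal examples are built in the Appendix.

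We write $\omega=\alpha^{-1/2}$ and $\Sigma=\mathbb C\setminus(-\infty,0]$, and $\spr$ for the spectral radius. Real spaces and operators are complexified without change of notation.

\section{Domain decomposition methods for optimal control problems}\label{methods}

\subsection{The subproblem}
An \emph{auxiliary space} is a real Hilbert space $\tilde V$ together with a bounded map $R:\tilde V\to V$ and two bounded, symmetric, nonnegative forms $\tilde a,\tilde m$ whose sum is coercive. For an approximate solution of \eqref{kkt}, let $r_y,r_p\in V'$ be the residuals of the two equations, right side minus left side. The subproblem is to find $\tilde y,\tilde p\in\tilde V$ with
\begin{equation}\label{sub}
\tilde a(\tilde y,v)+\alpha^{-1}\tilde m(\tilde p,v)=r_y(Rv),\qquad
\tilde a(\tilde p,v)-\tilde m(\tilde y,v)=r_p(Rv)\qquad\forall v\in\tilde V .
\end{equation}
A closed subspace of $V$ is an auxiliary space, with the inclusion map and the inherited forms. For $\tilde V=H^1_0(\Omega_1)$, adding $(\tilde y,\tilde p)$ to the approximation amounts to solving the Dirichlet--Dirichlet control problem of \cite{GKT} on $\Omega_1$.

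\subsection{The methods}
Fix a closed subspace $V_0\subset V$, which may be $\{0\}$, an auxiliary space $\tilde V$ and a damping parameter $\theta>0$.

\begin{Algorithm}\label{alg}
Choose $y^{(0)},p^{(0)}\in V$. To obtain $(y^{(n+1)},p^{(n+1)})$ from $(y^{(n)},p^{(n)})$, perform the following steps, each with the current residuals.
\begin{enumerate}
\item Solve the subproblem on $V_0$ and add its solution.
\item Solve the subproblem on $\tilde V$ and add $\theta(R\tilde y,R\tilde p)$.
\item Repeat step 1.
\end{enumerate}
\end{Algorithm}

After the first iteration, step 1 changes nothing and can be omitted. In the following examples $V_j$ is the space of functions in $V$ supported in an overlapping subdomain $\Omega_j$, and $V_H$ is a coarse space.
\begin{itemize}
\item \emph{The alternating method:} $V_0=V_2$, $\tilde V=V_1$ and $\theta=1$.
\item \emph{Additive Schwarz:} $V_0=\{0\}$ and $\tilde V=V_H\times\prod_jV_j$. The map $R$ sums the components, and $\tilde a,\tilde m$ are the sums of the inherited forms.
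\item \emph{Hybrid Schwarz:} the same, but with $V_0=V_H$ and $\tilde V=\prod_jV_j$.
\item \emph{BDDC} \cite{Dohrmann}: $V_0$ consists of the functions that vanish on the interface of a non-overlapping partition. The functions in $\tilde V$ are continuous across the interface only in the primal unknowns, and $R$ averages.
\end{itemize}

\subsection{An equivalent complex formulation}
Let $\ip\cdot\cdot$ be the inner product of $V$ and $\iota:V\to L^2(\Omega)$ the embedding. Let $K$ and $M=\iota^*\iota$ be the operators on $V$ that represent $a(\cdot,\cdot)$ and $(\cdot,\cdot)$, and define $\tilde K,\tilde M$ on $\tilde V$ in the same way. For $z\in\Sigma$ put
\[
A(z)=K+zM,\qquad \tilde A(z)=\tilde K+z\tilde M,\qquad \|x\|_z^2=\ip{Kx}x+|z|\ip{Mx}x .
\]
We use $\|\cdot\|_z$ for the corresponding norm on $\tilde V$ too. If $z=|z|e^{i\varphi}$ with $|\varphi|<\pi$, then
\begin{equation}\label{sector}
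\re\big(e^{-i\varphi/2}\ip{A(z)x}x\big)=\cos(\varphi/2)\,\|x\|_z^2,\qquad
|\ip{A(z)x}{x'}|\le\|x\|_z\|x'\|_z ,
\end{equation}
and likewise for $\tilde A(z)$. By the Lax--Milgram lemma these operators, and their compressions to closed subspaces, are invertible.

Let $Q(z)x=x-x_0$, where $x_0\in V_0$ is determined by $A(z)(x-x_0)\perp V_0$. Define
\begin{equation}\label{E}
E(z)=Q(z)\big(I-\theta R\tilde A(z)^{-1}R^*A(z)\big)Q(z).
\end{equation}
In terms of $x=y-i\omega p$, system \eqref{kkt} is $A(i\omega)x=\iota^*(f+i\omega y_d)$, and \eqref{sub} transforms in the same way. The errors $e_y^{(n)}=y-y^{(n)}$ and $e_p^{(n)}=p-p^{(n)}$ therefore satisfy
\begin{equation}\label{erroreq}
e_y^{(n)}-i\omega e_p^{(n)}=E(i\omega)^n\big(e_y^{(0)}-i\omega e_p^{(0)}\big).
\end{equation}
As in \cite{GKT}, we measure the squared error, and so we set
\[
\rho_c(\alpha)=\big(\spr E(i\omega)\big)^2 .
\]

For $s>0$, $E(s)$ is the error operator of the same method for the scalar operator $\cL+s$. It is self-adjoint for the energy norm $\|\cdot\|_s$, so $\rho(s)=\spr E(s)$ is its contraction number. Our only hypothesis concerns these scalar problems.

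\begin{Assumption}\label{ass}
For every $s>0$ the spectrum of $E(s)$ is nonnegative, and $\rho_e:=\sup_{s>0}\rho(s)<1$.
\end{Assumption}

\begin{Remark}\label{abstract}
The proofs in Sections \ref{analysis} and \ref{time} use only that $a$ is bounded, symmetric and coercive on a real Hilbert space $V$, and that $\iota$ is a bounded map into another Hilbert space. We call this the \emph{abstract framework}. It includes elliptic systems and nonconforming discretizations. It also includes stationary problems in which control and observation act on the same subset of $\Omega$.
\end{Remark}

\section{Convergence analysis in the elliptic case}\label{analysis}

The key observation concerns functions of one complex variable.

\begin{Lemma}\label{key}
Let $\eta$ be holomorphic in $\Sigma$ and take no value in $[1,\infty)$. Suppose that $0\le\eta(s)\le\rho<1$ for all $s>0$. Then
\begin{equation}\label{key1}
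|\eta(z)|^2\le\rho\qquad\text{for }\re z\ge0,\ z\ne0,
\end{equation}
and for $\omega>0$,
\begin{equation}\label{key2}
|\eta(i\omega)|^2\le34\exp\Big(\frac2\pi\int_0^\infty\frac{\log\eta(\omega t)}{1+t^2}\,dt\Big).
\end{equation}
\end{Lemma}

\begin{proof}
We may assume $\rho>0$. Consider the Riemann sphere with the slits $[0,\rho]$ and $[1,\infty]$ removed, a Teichm\"uller ring. Let $g$ be the continuous function on the sphere that is harmonic off the slits, equals $0$ on $[0,\rho]$ and equals $1$ on $[1,\infty]$. It exists because both slits are nondegenerate continua. We have $0\le g\le1$. Since $g$ attains its minimum on $[0,\rho]$, it is subharmonic in $\mathbb C\setminus[1,\infty)$.

The inversion $\mu\mapsto\rho/\bar\mu$ exchanges the slits. By uniqueness, $g(\rho/\bar\mu)=1-g(\mu)$. Hence $g=1/2$ on the circle $|\mu|=\sqrt\rho$, and the strong minimum principle gives
\begin{equation}\label{level}
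g(\mu)>1/2\qquad\text{for }|\mu|>\sqrt\rho .
\end{equation}
Because $\eta$ omits $[1,\infty)$, the function $g\circ\eta$ is continuous and subharmonic in $\Sigma$. It is at most $1$ and vanishes on $(0,\infty)$. Theorem \ref{maxprinciple} gives $g(\eta(z))\le1/2$ for $0\le\arg z\le\pi/2$. With \eqref{level} and the symmetry $\eta(\bar z)=\overline{\eta(z)}$, this proves \eqref{key1}.

For \eqref{key2}, let $w=\sqrt{1-\eta}$ be the principal root and $\phi=(1-w)/(1+w)$. Then $\re w>0$, $|\phi|<1$ and $\eta=\phi(1+w)^2$ in $\Sigma$. In particular $0\le\phi(s)\le\eta(s)$ for $s>0$. The logarithm of the modulus of a bounded holomorphic function in a half-plane is at most the Poisson integral of its boundary values \cite[Chapter II]{Garnett}. The negative axis contributes a nonpositive amount, so
\[
\log|\phi(i\omega)|\le\frac1\pi\int_0^\infty\frac{\omega\log\eta(s)}{\omega^2+s^2}\,ds .
\]
By \eqref{key1}, $|w(i\omega)|\le\sqrt2$. Thus $|\eta(i\omega)|^2\le(1+\sqrt2)^4|\phi(i\omega)|^2$, and $(1+\sqrt2)^4<34$.
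\end{proof}

To apply the lemma we write the error operator in terms of two Schur complements.

\begin{Lemma}\label{schur}
Let $G$ be a bounded map from $V$ onto a Hilbert space $W$. Then
\[
S(z)=\big(GA(z)^{-1}G^*\big)^{-1},\qquad \cH(z)=A(z)^{-1}G^*S(z)
\]
are well defined and holomorphic in $\Sigma$. They satisfy $G\cH(z)=I$ and, for $v\in W$, $x\in V$ and $\varphi=\arg z$,
\begin{gather}
\ip{S(z)v}{Gx}=\ip{A(z)\cH(z)v}{x},\label{s1}\\
\re\big(e^{-i\varphi/2}\ip{S(z)v}v\big)=\cos(\varphi/2)\,\|\cH(z)v\|_z^2 .\label{s2}
\end{gather}
For $s>0$ we have $\ip{S(s)v}v=\min\{\|x\|_s^2:Gx=v\}$. The same statements hold with $\tilde V,\tilde A$ in place of $V,A$.
\end{Lemma}

\begin{proof}
For $g\in W$ and $x=A(z)^{-1}G^*g$ we have $\ip{GA(z)^{-1}G^*g}g=\ip x{A(z)x}$. Since $G$ is onto, $G^*$ is bounded below. By \eqref{sector}, the modulus of this expression is at least a positive multiple of $\|g\|^2$, so $S(z)$ exists. The identities $G\cH=I$ and $A\cH=G^*S$ follow from the definitions, and the second one is \eqref{s1}. Taking $x=\cH(z)v$ and using \eqref{sector} gives \eqref{s2}. Finally, by \eqref{s1}, $\cH(s)v$ is orthogonal to $\ker G$ in the inner product of $\|\cdot\|_s$. This gives the minimum property.
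\end{proof}

From now on $W$ is the orthogonal complement of $V_0$ and $\Gamma:V\to W$ is the orthogonal projection. We may assume $W\neq\{0\}$, since otherwise $E=0$. The symbols $S,\cH$ refer to Lemma \ref{schur} with $G=\Gamma$. For $x\in V$ we have $x-\cH\Gamma x\in V_0$, and $A\cH\Gamma x\perp V_0$ by \eqref{s1}. Hence $Q=\cH\Gamma$, and \eqref{E} becomes
\begin{equation}\label{EX}
E=\cH X\Gamma,\qquad X=I-\theta(\Gamma R)\tilde A^{-1}(\Gamma R)^*S .
\end{equation}
Since $\Gamma\cH=I$, the operators $E$ and $X$ have the same nonzero spectrum, and $E^n=\cH X^n\Gamma$ for $n\ge1$.

If $\Gamma R:\tilde V\to W$ is onto, Lemma \ref{schur} applies to $\tilde A$ and $G=\Gamma R$. Denote the resulting Schur complement by $\theta D(z)$. Then $X=I-D^{-1}S$. For $v\in W\setminus\{0\}$ we define the \emph{merit quotient}
\begin{equation}\label{eta}
\eta_v(z)=1-\frac{\ip{S(z)v}v}{\ip{D(z)v}v}.
\end{equation}
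For $s>0$, the operator $X(s)$ is self-adjoint in the inner product defined by $D(s)$, and $\eta_v(s)$ is its Rayleigh quotient.

\begin{Lemma}\label{quotient}
Under Assumption \ref{ass}, the map $\Gamma R$ is onto. Each $\eta_v$ is holomorphic in $\Sigma$, omits $[1,\infty)$, and satisfies $0\le\eta_v(s)\le\rho(s)$ for $s>0$.
\end{Lemma}

\begin{proof}
Since $\rho(s)<1$, the operator $I-X(s)$ is invertible. By \eqref{EX}, $\Gamma R$ is onto. By \eqref{s2}, the numerator and the denominator in \eqref{eta} both lie in the open half-plane $\re(e^{-i\varphi/2}\,\cdot\,)>0$. Their quotient is therefore holomorphic and never lies in $(-\infty,0]$. The last assertion is the Rayleigh quotient bound.
\end{proof}

The operator $E(z)$ need not be normal. The next lemma shows that the merit quotients still control its powers. The proof is the usual contour argument under a resolvent condition of Kreiss type.

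\begin{Lemma}\label{powers}
Let $\Gamma R$ be onto, $\re z\ge0$ and $z\ne0$. If $|\eta_v(z)|\le r$ for all $v\in W\setminus\{0\}$, then
\[
\|E(z)^nx\|_z\le45(n+1)\,r^n\|x\|_z\qquad\forall x\in V,\ n\ge1 .
\]
\end{Lemma}

\begin{proof}
We may assume $r>0$. We drop the argument $z$ and give $W$ the norm $|v|=\|\cH v\|_z$. Since $\cos(\varphi/2)\ge1/\sqrt2$, formulas \eqref{sector}, \eqref{s1} and \eqref{s2} give
\begin{equation}\label{Sbounds}
|\ip{Sv}w|\le|v|\,|w|,\qquad |v|^2\le\sqrt2\,|\ip{Sv}v|,\qquad |\Gamma x|\le\sqrt2\,\|x\|_z .
\end{equation}
The third inequality follows from the second and from \eqref{s1} with $v=\Gamma x$.

Let $|\mu|>r$ and $\lambda=1-\mu$. For $w\ne0$ put $\nu=1-\eta_w(z)$, so that $\nu\neq0$ and $|\lambda-\nu|\ge|\mu|-r$. Then
\begin{equation}\label{pencil}
\ip{(\lambda D-S)w}w=(\lambda-\nu)\ip{Dw}w=\frac{\lambda-\nu}{\nu}\ip{Sw}w .
\end{equation}
The first equality and \eqref{s2} show that $\lambda D-S$ is invertible. Hence so is $\mu-X=-D^{-1}(\lambda D-S)$. If $w=(\lambda D-S)^{-1}Sv\neq0$, the second equality and \eqref{Sbounds} give
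\[
|w|\le\frac{\sqrt2\,|\nu|}{|\lambda-\nu|}\,|v|\le\sqrt2\Big(1+\frac{|\lambda|}{|\mu|-r}\Big)|v| .
\]
For $\mu\ne1$ we have $(\mu-X)^{-1}=-\lambda^{-1}\big(I+(\lambda D-S)^{-1}S\big)$. Therefore
\begin{equation}\label{resolvent}
|(\mu-X)^{-1}|\le\frac{1+\sqrt2}{|1-\mu|}+\frac{\sqrt2}{|\mu|-r}.
\end{equation}

Put $t=r/(3n+3)$. At least one of the numbers $r+t$ and $r+3t$ has distance $t$ or more from $1$; call it $\varrho$. Cauchy's formula on the circle $|\mu|=\varrho$ and \eqref{resolvent} yield
\[
|X^n|\le\varrho^{n+1}\,\frac{1+2\sqrt2}{t}\le3e(1+2\sqrt2)(n+1)\,r^n .
\]
Finally, $\|E^nx\|_z=|X^n\Gamma x|\le\sqrt2\,|X^n|\,\|x\|_z$, and $3\sqrt2\,e(1+2\sqrt2)<45$.
\end{proof}

We can now prove the main theorem.

\begin{Theorem}\label{main}
Let Assumption \ref{ass} hold. For $\re z\ge0$, $z\neq0$ and $n\ge1$,
\begin{equation}\label{halfplane}
\|E(z)^n\|_z\le45(n+1)\,\rho_e^{n/2}.
\end{equation}
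For every $\alpha>0$,
\begin{equation}\label{rates}
\rho_c(\alpha)\le\bar\rho(\alpha):=\min\Big\{\rho_e,\ 34\exp\Big(\frac2\pi\int_0^\infty\frac{\log\rho(\alpha^{-1/2}t)}{1+t^2}\,dt\Big)\Big\},
\end{equation}
and the errors of Algorithm \ref{alg} satisfy
\[
\|e_y^{(n)}\|_\omega^2+\alpha^{-1}\|e_p^{(n)}\|_\omega^2
\le45^2(n+1)^2\,\bar\rho(\alpha)^n\big(\|e_y^{(0)}\|_\omega^2+\alpha^{-1}\|e_p^{(0)}\|_\omega^2\big),
\]
where $\|v\|_\omega^2=a(v,v)+\alpha^{-1/2}\|v\|_{L^2}^2$.
\end{Theorem}

\begin{proof}
By Lemma \ref{quotient}, Lemma \ref{key} applies to every $\eta_v$. It gives $|\eta_v(z)|^2\le\rho_e$ for $\re z\ge0$, $z\neq0$, and $|\eta_v(i\omega)|^2\le\bar\rho(\alpha)$. Lemma \ref{powers} then gives \eqref{halfplane} and, by \eqref{erroreq}, the error estimate. The spectral radius formula gives \eqref{rates}.
\end{proof}

\begin{Corollary}\label{shift}
Suppose in addition that $\rho(s)\le\Phi(s):=c_1e^{-c_2\sqrt s}$ for all $s>0$. Then $\rho_c(\alpha)\le34\,\Phi(2\alpha^{-1/2})$.
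\end{Corollary}

\begin{proof}
Use \eqref{rates} together with $\frac2\pi\int_0^\infty\frac{dt}{1+t^2}=1$ and $\frac2\pi\int_0^\infty\frac{\sqrt t\,dt}{1+t^2}=\sqrt2$.
\end{proof}

For the continuous alternating method for $-d^2/dx^2$ on an interval with overlap $\delta$, the formula in \cite[Appendix B]{GKT} gives $\rho(s)\le e^{-2\delta\sqrt s}$. The corollary yields $\rho_c\le34\exp(-2\sqrt2\,\delta\alpha^{-1/4})$. This is the exact exponent computed in \cite[Appendix A]{GKT}.

The next theorem, proved in the Appendix, shows that nothing is lost in the bound $\rho_c\le\rho_e$.

\begin{Theorem}\label{sharp}
Let $\rho,\varepsilon\in(0,1)$, $\alpha>0$ and $n\ge1$. In the abstract framework there are a finite-dimensional space $V$, with $K$ and $M$ positive definite, and two subspaces of $V$ with the following properties. The alternating method satisfies Assumption \ref{ass} with $\rho_e\le\rho$, and
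\[
\big(\spr q(E(i\omega))\big)^2\ge(1-\varepsilon)\rho^n
\]
for every polynomial $q$ of degree at most $n$ with $q(1)=1$. In particular, $\rho_c(\alpha)^n\ge(1-\varepsilon)\rho^n$.
\end{Theorem}

\begin{Remark}\label{scope}
We comment on the scope of these results.
\begin{enumerate}
\item Theorem \ref{sharp} does not contradict the rate $\rho_e^2$ conjectured in \cite{GKT} for problems with a maximum principle. It shows that such an improvement needs more than the variational structure. The same is true of the square root gain that Chebyshev acceleration gives for the scalar equation.
\item The rate for $\cL$ alone cannot replace $\rho_e$. Take $V=\R^2$, $K=I$, $M=\big(\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\big)$ with $0<t<1$, and alternate between the coordinate axes. Then $X(z)=(tz/(1+z))^2$ vanishes at $z=0$, whereas $\rho_c(\alpha)\to t^4$ as $\alpha\to0$.
\item Sweeps over three or more subspaces are not covered, and they can diverge. Take the coordinate axes of $\R^3$, $M=I$ and $K=\omega^2I+\mathbf 1\mathbf 1^\top$. A sweep is a Gauss--Seidel step for $K+zM$, which converges for all $z\geq0$. Its nonzero eigenvalues solve $b^3\mu^2-(3b-1)\mu+1=0$ with $b=1+\omega^2+z$. At $z=i\omega$ they are $1+\frac{i\omega}2(-3\pm i\sqrt3)+O(\omega^2)$. For small $\omega$, one of them lies outside the unit disc.
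\end{enumerate}
\end{Remark}

\section{Extension to the parabolic case}\label{time}

\subsection{The discrete problem}
Replace \eqref{state} by $\partial_ty+\cL y=f+u$ on $(0,T)$, with either $y(0)=0$ or $y(0)=y(T)$. Take the norms in \eqref{ocp} over $(0,T)\times\Omega$. We discretize in time by the discontinuous Galerkin method, on any grid and with any polynomial degrees. Degree zero is the backward Euler method.

Expand all functions in an $L^2(0,T)$-orthonormal basis of the temporal space, of dimension $\ell$. The state equation for $y\in V^\ell$ becomes
\begin{equation}\label{dstate}
(I\otimes K+\sT\otimes M)\,y=(I\otimes\iota^*)(f+u),\qquad \sT+\sT^\top\ge0 .
\end{equation}
Indeed, the quadratic form of the real $\ell\times\ell$ matrix $\sT$ is half the sum of the squared jumps. In the non-periodic case, half the squares of the two end values are added. No other property of $\sT$ will be used. The choice $\ell=1$, $\sT=0$ gives back the elliptic problem.

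The optimality system for $x=(y,\omega p)$ is
\begin{equation}\label{dkkt}
(I\otimes K+\cN\otimes M)\,x=(I\otimes\iota^*)\begin{pmatrix}f\\-\omega y_d\end{pmatrix},\qquad
\cN=\begin{pmatrix}\sT&\omega I\\-\omega I&\sT^\top\end{pmatrix}.
\end{equation}
Clearly $\cN+\cN^\top\ge0$. For $\xi=(\xi_1,\xi_2)\in\R^{2\ell}$ we also have $(\xi_2,-\xi_1)\cdot\cN\xi=\omega|\xi|^2$. Hence
\begin{equation}\label{Ninv}
\|\cN^{-1}\|\le\omega^{-1},
\end{equation}
and the eigenvalues of $\cN$ are nonzero and have nonnegative real parts.

\subsection{The method for the discrete problem}
We apply Algorithm \ref{alg} with the same spatial decomposition. Each subproblem is now a parabolic optimality system on the whole time interval, so the method is of waveform relaxation type. The operator of the subproblem on $\tilde V$ is $I\otimes\tilde K+\cN\otimes\tilde M$, and similarly on $V_0$.

For an operator-valued holomorphic function $F$ on $\Sigma$, put
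\[
F(\cN)=\frac1{2\pi i}\oint(z-\cN)^{-1}\otimes F(z)\,dz ,
\]
where the contour in $\Sigma$ surrounds the spectrum of $\cN$. This calculus respects sums, products and inverses. The operator in \eqref{dkkt} is $A(\cN)$, the subproblems are uniquely solvable, and the error operator of the method is $E(\cN)$.

\subsection{Convergence analysis}
We use the operator-valued von Neumann inequality, a consequence of the Sz.-Nagy dilation theorem \cite{Paulsen}. If $Z$ is a matrix with $\|Z\|<1$ and $F$ is holomorphic in the unit disc, with values in the bounded operators on a Hilbert space, then $\|F(Z)\|\le\sup_{|z|<1}\|F(z)\|$. Apply this to the Cayley transform of $\cN+\varepsilon I$ and let $\varepsilon\to0$. For $F$ holomorphic in $\Sigma$ we obtain
\begin{equation}\label{vN}
\|F(\cN)\|\le\sup_{\re z>0}\|F(z)\| .
\end{equation}

Let $\|v\|_a^2=a(v,v)$ and $\|g\|_{a'}=\sup_{v\in V\setminus\{0\}}(g,v)/\|v\|_a$. In the next theorem all squared norms are summed over the $\ell$ components, that is, integrated in time.

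\begin{Theorem}\label{parabolic}
Let Assumption \ref{ass} hold, let $\alpha>0$, and let $\sT$ be any real square matrix with $\sT+\sT^\top\ge0$. Then $(\spr E(\cN))^2\le\rho_e$. If the iteration starts from zero, then for $n\ge1$,
\begin{align*}
\|e_y^{(n)}\|_{L^2}^2+\alpha^{-1}\|e_p^{(n)}\|_{L^2}^2&\le64^2(n+1)^2\rho_e^n\,\big(\alpha\|f\|_{L^2}^2+\|y_d\|_{L^2}^2\big),\\
\|e_y^{(n)}\|_a^2+\alpha^{-1}\|e_p^{(n)}\|_a^2&\le64^2(n+1)^2\rho_e^n\,\big(\|f\|_{a'}^2+\alpha^{-1}\|y_d\|_{a'}^2\big).
\end{align*}
\end{Theorem}

\begin{proof}
A Schur decomposition of $\cN$ makes $E(\cN)$ block triangular. The diagonal blocks are the operators $E(z)$ at the eigenvalues $z$ of $\cN$. The first assertion therefore follows from \eqref{halfplane}.

For the estimates, consider the holomorphic functions
\[
F_0(z)=z\,\iota E(z)^nA(z)^{-1}\iota^*,\qquad F_1(z)=K^{1/2}E(z)^nA(z)^{-1}K^{1/2}.
\]
Let $\re z>0$. For all $x\in V$ we have $|z|^{1/2}\|\iota x\|_{L^2}\le\|x\|_z$ and $\|K^{1/2}x\|\le\|x\|_z$. By \eqref{sector}, the solution of $A(z)x=b$ satisfies $\|x\|_z^2\le\sqrt2\,|\ip bx|$. Hence
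\[
\|A(z)^{-1}\iota^*g\|_z\le\sqrt2\,|z|^{-1/2}\|g\|_{L^2},\qquad \|A(z)^{-1}K^{1/2}g\|_z\le\sqrt2\,\|g\| .
\]
By \eqref{halfplane} and $45\sqrt2<64$, both $\|F_0(z)\|$ and $\|F_1(z)\|$ are at most $64(n+1)\rho_e^{n/2}$. By \eqref{vN}, the same bound holds for $F_0(\cN)$ and $F_1(\cN)$.

Put $g=(f,-\omega y_d)$ and $e=(e_y^{(n)},\omega e_p^{(n)})$. Then $e=E(\cN)^nA(\cN)^{-1}(I\otimes\iota^*)g$, so that
\[
(\cN\otimes\iota)\,e=F_0(\cN)\,g,\qquad (I\otimes K^{1/2})\,e=F_1(\cN)\,(I\otimes K^{-1/2}\iota^*)\,g .
\]
The first identity and \eqref{Ninv} give the first estimate. The second identity gives the second, because $\|K^{-1/2}\iota^*g\|=\|g\|_{a'}$ for each component.
\end{proof}

\section{Applications}\label{applications}

To use Theorems \ref{main} and \ref{parabolic} it remains to verify Assumption \ref{ass}. The arguments below are the classical ones for scalar equations \cite{DW,MD,TW}. We only have to check that they are uniform in the shift $s$.

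Let $\Omega$ be a polygon or a polyhedron. Let $\mathcal T_H$ be a quasi-uniform simplicial mesh and $\mathcal T_h$ a quasi-uniform refinement of it. Denote by $V_H\subset V\subset H_0^1(\Omega)$ the corresponding spaces of linear elements, and by $I_h$ the nodal interpolant on $\mathcal T_h$. The constants $c,C$ may depend on $\Omega$, on the bounds for the coefficients, on the regularity of the meshes and on the number $N_c$ below. They do not depend on $h,H,\delta,s,\alpha,T$ or the time discretization.

\subsection{Two-level Schwarz methods}
Enlarge each coarse element by layers of fine elements of total width $\delta$, where $h\le\delta\le H$. This gives the subdomains $\Omega_j$. Suppose that they can be colored with $N_c$ colors so that subdomains of the same color are disjoint. Let $\{\vartheta_j\}$ be a subordinate piecewise linear partition of unity with $0\le\vartheta_j\le1$ and $|\nabla\vartheta_j|\le C/\delta$, as in \cite[Chapter 3]{TW}.

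\begin{Corollary}\label{twolevel}
With $\theta=1/(N_c+1)$, the additive and hybrid Schwarz methods satisfy the conclusions of Theorems \ref{main} and \ref{parabolic} with
\[
\rho_e\le1-c\,(1+H/\delta)^{-1}.
\]
\end{Corollary}

\begin{proof}
Fix $s>0$. Let $P_H,P_j$ be the orthogonal projections onto $V_H,V_j$ for the norm $\|\cdot\|_s$, and put $P=P_H+\sum_jP_j$. The coloring gives $P\le(N_c+1)I$.

For $v\in V$, let $v_H$ be its $L^2$ projection onto $V_H$, and put $w=v-v_H$ and $v_j=I_h(\vartheta_jw)$. Then $v=v_H+\sum_jv_j$. We use two known estimates, from \cite{BX} and from \cite{DW} (see also \cite[Chapter 3]{TW}):
\begin{gather*}
|v_H|_{H^1}+H^{-1}\|w\|_{L^2}\le C|v|_{H^1},\\
\sum_j|v_j|_{H^1}^2\le C\Big((1+H/\delta)|w|_{H^1}^2+(H\delta)^{-1}\|w\|_{L^2}^2\Big).
\end{gather*}
Comparing nodal values also gives $\|v_H\|_{L^2}^2+\sum_j\|v_j\|_{L^2}^2\le C\|v\|_{L^2}^2$. Since $a(v,v)$ is equivalent to $|v|_{H^1}^2$ on $H_0^1(\Omega)$, we conclude that
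\[
\|v_H\|_s^2+\sum_j\|v_j\|_s^2\le C(1+H/\delta)\|v\|_s^2 .
\]
Lions' lemma \cite[Chapter 2]{TW} yields $P\ge c(1+H/\delta)^{-1}I$. The error operator $E(s)$ is $I-\theta P$ for the additive method and $(I-P_H)(I-\theta P)(I-P_H)$ for the hybrid method. In both cases Assumption \ref{ass} holds with the stated bound.
\end{proof}

\subsection{BDDC}
Let $d=2$ and take the triangles of $\mathcal T_H$ as subdomains $\Omega_j$. Suppose that $\mathcal T_h$ is obtained by dividing each of them into $(H/h)^2$ congruent triangles. Let $\tilde V$ consist of the families $\tilde v=(v_j)$ of finite element functions on the $\Omega_j$ that vanish on $\partial\Omega$ and agree at the coarse vertices. The forms $\tilde a,\tilde m$ are sums of integrals over the $\Omega_j$. The map $R$ averages the two values at each node inside a coarse edge. The space $V_0$ consists of the functions that vanish on all coarse edges.

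\begin{Corollary}\label{bddc}
There is a constant $C$ such that, with $\Lambda=C(1+\log(H/h))^2$ and $\theta=1/\Lambda$, the BDDC method satisfies the conclusions of Theorems \ref{main} and \ref{parabolic} with $\rho_e\le1-1/\Lambda$.
\end{Corollary}

\begin{proof}
The space $V$ is contained in $\tilde V$ with the same forms, and $R$ is the identity on $V$. Thus $\Gamma R$ is onto, and the minimum property in Lemma \ref{schur} gives $\theta D(s)\le S(s)$. We claim that for each $\tilde v\in\tilde V$ there is $x\in V$ such that
\begin{equation}\label{claim}
\Gamma x=\Gamma R\tilde v,\qquad \|x\|_s^2\le\Lambda\|\tilde v\|_s^2\quad\forall s>0 .
\end{equation}
Given this, the minimum property yields $S(s)\le\Lambda\theta D(s)$. Hence $0\le\eta_v(s)\le1-1/\Lambda$ for all $v$, which is Assumption \ref{ass}.

To prove \eqref{claim}, let $\gamma$ be an edge shared by $\Omega_j$ and $\Omega_k$. The affine map $\Psi:\Omega_j\to\Omega_k$ that fixes $\gamma$ pointwise preserves the fine mesh. So $w_\gamma=v_k\circ\Psi-v_j$ is a finite element function on $\Omega_j$, and it vanishes at both ends of $\gamma$. The discrete Sobolev inequality \cite[Chapter 4]{TW} gives
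\[
\|w_\gamma\|_{L^\infty(\Omega_j)}^2\le C(1+\log(H/h))\,|w_\gamma|_{H^1(\Omega_j)}^2 .
\]

Let $\lambda_1,\lambda_2$ be the barycentric coordinates of $\Omega_j$ that belong to the ends of $\gamma$. Let $\vartheta_\gamma$ be the nodal interpolant of $\lambda_1\lambda_2/((1-\lambda_1)(1-\lambda_2))$, with the value $0$ at these ends. It takes values in $[0,1]$, equals $1$ at the nodes inside $\gamma$, and vanishes on the other two edges. Moreover $|\nabla\vartheta_\gamma|\le C/(h+r)$, where $r$ is the distance to the ends of $\gamma$. Hence $|\vartheta_\gamma|_{H^1(\Omega_j)}^2\le C(1+\log(H/h))$. Comparing nodal values on each fine element, we obtain, with all norms taken over $\Omega_j$,
\begin{gather*}
|I_h(\vartheta_\gamma w_\gamma)|_{H^1}^2\le C|w_\gamma|_{H^1}^2+C\|w_\gamma\|_{L^\infty}^2|\vartheta_\gamma|_{H^1}^2\le C(1+\log(H/h))^2|w_\gamma|_{H^1}^2,\\
\|I_h(\vartheta_\gamma w_\gamma)\|_{L^2}\le C\|w_\gamma\|_{L^2}.
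\end{gather*}

On $\Omega_j$ set $x=v_j+\frac12\sum_\gamma I_h(\vartheta_\gamma w_\gamma)$, where the sum runs over the edges of $\Omega_j$ interior to $\Omega$. Then $x$ agrees with $R\tilde v$ on all coarse edges, so $x\in V$ and $\Gamma x=\Gamma R\tilde v$. The maps $\Psi$ have bounded distortion. Summing over the subdomains gives
\[
a(x,x)\le C|x|_{H^1}^2\le C(1+\log(H/h))^2\,\tilde a(\tilde v,\tilde v),\qquad \|x\|_{L^2}^2\le C\,\tilde m(\tilde v,\tilde v).
\]
This proves \eqref{claim}.
\end{proof}

Put $\kappa=1+H/\delta$ for the Schwarz methods and $\kappa=(1+\log(H/h))^2$ for BDDC. Then $O(\kappa\log(\kappa/\varepsilon))$ iterations reach a relative tolerance $\varepsilon<1/2$ in the estimates of Theorems \ref{main} and \ref{parabolic}. The bound is independent of $\alpha$, the number of subdomains, the time horizon and the time discretization.

\section{Conclusion}
For methods of the form of Algorithm \ref{alg} that satisfy Assumption \ref{ass}, the squared error for the control problem decays asymptotically at least as fast as the error for the worst of the scalar operators $\cL+s$. The comparison found in \cite{GKT} thus extends to settings with no maximum principle in space, and in the abstract framework it is exact. The reason is that the merit quotients \eqref{eta} omit a half-line for every shift off the negative axis.

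The argument needs a single complex parameter to carry all the coupling. It therefore does not apply to control constraints, to different control and observation regions, to non-self-adjoint operators or to time-dependent coefficients. We also do not know whether the extremal behavior of Theorem \ref{sharp} occurs for finite element discretizations on regular meshes.

\appendix
\section{Proof of Theorem \ref{sharp}}

Multiplying $M$ by $\omega^{-1}$ does not change $\rho_e$, so we may assume $\omega=1$. Put $k=\sqrt\rho$.

\emph{Step 1: extremal functions.} Let $\sn$ be the Jacobi function of modulus $k$, with quarter periods $\mathsf K$ and $i\mathsf K'$. This is the function of Zolotarev's approximation problems. We use the following facts \cite{Akhiezer}.
\begin{itemize}
\item In the strip $|\im u|<\mathsf K'$, $\sn$ is holomorphic and takes no real value of modulus $1/k$ or more.
\item On the real axis, $\sn$ takes values in $[-1,1]$.
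\item On the line $\im u=\mathsf K'/2$, $|\sn u|=k^{-1/2}$. Also, $\sn(u+2\mathsf K)=-\sn u$.
\end{itemize}
For $\xi\in\R$ and $z\in\Sigma$ let
\[
\sigma(z)=k\sn\big(\xi+\pi^{-1}\mathsf K'\log z\big).
\]
Then $\sigma$ omits $(-\infty,-1]\cup[1,\infty)$, and $-k\le\sigma(s)\le k$ for $s>0$. Moreover $|\sigma(i)|^2=k$. As $\xi$ varies over $[0,2\mathsf K]$, the point $\sigma(i)$ moves continuously to its negative. So $\sigma(i)^2$ runs through the whole circle $|\mu|=k$.

The function $F=(1+\sigma)/(1-\sigma)$ omits $(-\infty,0]$. On $(0,\infty)$ it lies between two positive constants. Theorem \ref{maxprinciple}, applied to $\pm\pi^{-1}\arg F$, gives $|\arg F(z)|\le\arg z$ for $\im z>0$. Hence the functions
\[
f_\pm(z)=z^{1/2}F(z)^{\pm1/2}
\]
have nonnegative imaginary part in the upper half-plane, and $f_\pm(s)$ is comparable to $\sqrt s$ for $s>0$. They satisfy $(f_+-f_-)/(f_++f_-)=\sigma$. By the representation theorem for complete Bernstein functions \cite[Theorem 6.2]{SSV}, there are finite positive measures $\tau_\pm$ on $(0,\infty)$ with
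\[
f_\pm(z)=\int\frac{z(1+t)}{z+t}\,d\tau_\pm(t).
\]
The constant and linear terms of the general representation are absent because $f_\pm(s)$ is comparable to $\sqrt s$.

\emph{Step 2: rational approximation.} Let $\re z\ge0$. After division by $1+|z|$, the integrand has modulus at most $\sqrt2$, and its derivative in $t$ has modulus at most $1/t$. Given $\beta>0$, we can therefore truncate the integrals and replace them by Riemann sums to obtain finite sums
\[
r_\pm(z)=\sum_jc_j^\pm\frac z{z+t_j^\pm},\qquad c_j^\pm,t_j^\pm>0,
\]
with
\[
|r_\pm(z)-f_\pm(z)|\le\frac{k\beta}{1+k}(1+|z|)\qquad\text{for }\re z\ge0,\ z\neq0 .
\]
Put $g_\pm(z)=r_\pm(z)+\beta(1+z)$. For $s>0$,
\[
|g_+(s)-g_-(s)|\le k\big(f_+(s)+f_-(s)\big)+\frac{2k\beta}{1+k}(1+s)\le k\big(g_+(s)+g_-(s)\big).
\]
Thus $\sigma_\beta=(g_+-g_-)/(g_++g_-)$ satisfies $0\le\sigma_\beta(s)^2\le\rho$ for all $s>0$. Also $\sigma_\beta(i)\to\sigma(i)$ as $\beta\to0$.

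\emph{Step 3: realization by matrices.} Let $V$ have the real coordinates $v_1,v_2,(w_j^+),(w_j^-)$, and write $v_\pm=v_1\pm v_2$. Define $K$ and $M$ by the positive definite forms
\[
\sum_\pm\Big(\beta v_\pm^2+\sum_jc_j^\pm(v_\pm-w_j^\pm)^2\Big),\qquad
\sum_\pm\Big(\beta v_\pm^2+\sum_j\frac{c_j^\pm}{t_j^\pm}(w_j^\pm)^2\Big).
\]
Eliminating the $w_j^\pm$ from $K+zM$ leaves the form $g_+(z)v_+^2+g_-(z)v_-^2$. In the coordinates $v_1,v_2$ its matrix is
\[
(g_++g_-)\begin{pmatrix}1&\sigma_\beta\\ \sigma_\beta&1\end{pmatrix}.
\]
Take the subspaces $V_1=\{v_2=0\}$ and $V_2=\{v_1=0\}$. Both contain all the $w$-directions, so the alternating method reduces to the Gauss--Seidel iteration for this matrix. Hence $X(z)=\sigma_\beta(z)^2$. Assumption \ref{ass} holds with $\rho_e\le\rho$. By the choice of $\xi$ and $\beta$, the eigenvalue $\sigma_\beta(i)^2$ of $E(i)$ can be placed arbitrarily close to any given point of the circle $|\mu|=k$.

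\emph{Step 4: polynomials.} Let $q$ have degree at most $n$ with $q(1)=1$, and put $m_q=\max_{|\mu|=k}|q(\mu)|$. The maximum modulus principle for $q(\mu)/\mu^n$ outside the circle gives $m_q\ge k^n$. By equivalence of norms, $|q'|\le C_{n,k}\,m_q$ on the disc $|\mu|\le2$.

Let $0<\varepsilon'<1$. Take a direct sum of finitely many examples from Step 3, so that every point of the circle is within $\varepsilon'$ of an eigenvalue of $E(i)$. The sum still satisfies Assumption \ref{ass} with $\rho_e\le\rho$, and
\[
\spr q(E(i))\ge(1-C_{n,k}\,\varepsilon')\,m_q .
\]
Choose $\varepsilon'$ so that $1-C_{n,k}\,\varepsilon'\ge\sqrt{1-\varepsilon}$. Since $m_q^2\ge\rho^n$, the theorem follows. \qed

\end{document}
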